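# Lifespan of a Cheap Control Game with Slow and Fast State Variables and Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a zero-sum linear-quadratic differential game can last before its Riccati equation blows up, when the minimizer's control has a small weight $\varepsilon^2$. The coefficients are constant, the state cost is semi-definite, and the system is stabilizable and observable. Either the terminal cost vanishes on undisturbed motions with zero running state cost, or no invariant zero is imaginary. Then, for all but finitely many weights of the maximizer's control, the lifespan is bounded, or asymptotic to $c\ln(1/\varepsilon)$, or asymptotic to $c\,\varepsilon^{-1/k}$ with an integer $k$, or infinite for small $\varepsilon$. The constants are determined, and two examples are solved.

## 1. Introduction

This paper concerns the cheap control game of Glizer and Turetsky (2026). In that game the minimizer's control has the small weight $\varepsilon^2$, and the cost of the fast state variable is only semi-definite. For a fixed duration $T$, those authors construct a saddle point for all $\varepsilon\le\varepsilon_0$. They assume that the unpenalized fast coordinates do not act on the slow ones, and that a reduced Riccati equation is solvable.

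The dependence of $\varepsilon_0$ on $T$ is not examined there. We therefore ask: *for a given small $\varepsilon$, how long can the game last?* We call the maximal duration the lifespan $T(\varepsilon)$. The reduced game does not determine it. In Section 6.2 the reduced Riccati solution is identically zero, yet $\varepsilon_0$ must be exponentially small in $T$.

Earlier work takes the limits $\varepsilon\to0$ and $T\to\infty$ one at a time:

1. Cheap and singular games of fixed duration are treated by Amato and Pironti (1995) and Glizer and Kelis (2022).
2. For infinite duration, the role of invariant zeros is classical, both for regulators (Kwakernaak and Sivan, 1972; Francis, 1979; Saberi and Sannuti, 1987) and for games and $H_\infty$ problems (Zames and Francis, 1983; Petersen, 1986; Stoorvogel and Trentelman, 1990; Scherer, 1992).
3. Long durations with fixed weights are the subject of turnpike theory (Sun and Yong, 2024; Fliess et al., 2026).

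The first two groups are the closest to this paper. They lead to two thresholds for the weight $\gamma^2$ of the maximizer's control, and these thresholds can differ. Between them the lifespan is finite but tends to infinity. To our knowledge, its growth has not been determined before.

We determine it for stabilizable and observable systems with constant coefficients and all but finitely many $\gamma$. The unpenalized fast coordinates may act on the slow ones.

(i) Suppose that the terminal cost vanishes on undisturbed motions with zero running state cost. Then, between the thresholds,
$$T(\varepsilon)=\frac1\sigma\Big(\ln\frac1\varepsilon+j\ln\ln\frac1\varepsilon\Big)+O(1)\qquad\text{or}\qquad T(\varepsilon)\sim c\,\varepsilon^{-1/k}.$$
Here $\sigma$ is the real part of an unstable zero, $j$ is an integer, $k$ is the order of an imaginary zero, and $c$ is explicit. Every $j\in\mathbb Z$ and every $k\ge1$ occurs. On logarithmic durations, the value of the game passes through a sequence of plateaus.

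(ii) Suppose instead that there are no imaginary zeros, and let the terminal cost be any semi-definite one. Then, between the thresholds, $T(\varepsilon)\sim(\theta/\sigma)\ln(1/\varepsilon)$ with a rational $\theta\in(0,1]$.

The following notation is used: (I) $^\top$ and $^*$ denote the transpose and the conjugate transpose; (II) $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm over the domain of the function; (III) $a\asymp b$ means that $a/b$ stays between two positive constants, and $a\sim b$ means $a/b\to1$; (IV) in estimates, $c$ denotes positive constants independent of $\varepsilon$ and $T$.

## 2. Problem Statement

### 2.1 Game Formulation

The slow state $x\in\mathbb R^n$ and the fast state $y\in\mathbb R^m$ obey
$$\dot x=A_1x+A_2y+C_1v,\qquad \dot y=A_3x+A_4y+u+C_2v,\qquad t\in[0,T].\tag{1}$$
The control $u$ minimizes, and the control $v$ maximizes,
$$J=x^\top(T)F_1x(T)+\int_0^T\big[x^\top D_1x+y^\top D_2y+\varepsilon^2u^\top u-\gamma^2v^\top Gv\big]dt.\tag{2}$$
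All matrices are constant, with $F_1,D_1,D_2\ge0$ and $G>0$. The number $\gamma>0$ is fixed, and $0<\varepsilon\le1$.

Put $z=\mathrm{col}(x,y)$ and $N=n+m$, and write (1) as $\dot z=Az+Bu+Cv$. Let
$$F=\mathrm{diag}(F_1,0),\qquad D=\mathrm{diag}(D_1,D_2)=H^\top H,\qquad E=G^{-1/2}C^\top,$$
where $H$ has full row rank. The following is assumed throughout.

**A1.** The pair $(A,B)$ is stabilizable and the pair $(A,H)$ is observable.

### 2.2 Main Definitions

In the time-to-go $s=T-t$, the Riccati equation of the game is
$$P'=A^\top P+PA+D-PSP,\qquad P(0)=F,\qquad S=\varepsilon^{-2}BB^\top-\gamma^{-2}E^\top E.\tag{3}$$

**Definition 2.1.** The *lifespan* $T(\varepsilon)\in(0,\infty]$ is the right end of the maximal interval of existence of the solution $P(s,\varepsilon)$ of (3).

For $T<T(\varepsilon)$ the game has a state-feedback saddle point with the value $z_0^\top P(T,\varepsilon)z_0$, where $z_0=z(0)$. For $T>T(\varepsilon)$ its upper value is infinite (Başar and Bernhard, 1995).

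**Definition 2.2.** A *zero* is a number $\lambda\in\mathbb C$ at which the rank of $\begin{bmatrix}\lambda I-A&-B\\H&0\end{bmatrix}$ is less than its generic rank. It is *unstable* if $\mathrm{Re}\,\lambda>0$ and *imaginary* if $\mathrm{Re}\,\lambda=0$.

### 2.3 Objectives of the Paper

We seek: (I) the asymptotics of $T(\varepsilon)$ as $\varepsilon\to0$; (II) the limits of the value when the duration grows like $\ln(1/\varepsilon)$.

## 3. Solvability Condition of the Game

We work with complex solutions of the dual system
$$p'=A^\top p+H^\top f,\qquad \eta=B^\top p.\tag{4}$$
By A1 it is controllable and detectable. Choose $\Psi_0$ with $A^\top+\Psi_0B^\top$ Hurwitz, and write $p'=(A^\top+\Psi_0B^\top)p+H^\top f-\Psi_0\eta$. This gives, on every interval $[0,T]$,
$$\sup|p|+\|p\|+\|p'\|\le c\big(|p(0)|+\|f\|+\|\eta\|\big).\tag{5}$$

A trajectory on $[0,T]$ is *admissible* if $f\in L^2$ and $p(0)=F^{1/2}g$ with $g\in\mathbb C^N$. On the pairs $(g,f)$, define the quadratic forms
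$$\mathcal E=|g|^2+\|f\|^2+\varepsilon^{-2}\|\eta\|^2,\qquad Q=\mathcal E-\gamma^{-2}\|Ep\|^2.$$
The next statement is a version of the standard criterion of $H_\infty$ estimation (cf. Hassibi et al., 1999).

**Proposition 3.1.** If $T<T(\varepsilon)$, then $Q$ is positive definite and
$$z_0^*P(T,\varepsilon)z_0=\max_{g,f}\big\{2\,\mathrm{Re}\,z_0^*p(T)-Q\big\},\qquad z_0\in\mathbb C^N.\tag{6}$$
If $T=T(\varepsilon)<\infty$, then $Q\ge0$, and some admissible trajectory has $\mathcal E=1$ and $Q=0$.

*Proof.* Given $(g,f)$, solve $z'=-Az+Sp$, $z(T)=z_0$. Integration by parts shows that $(g,f)$ is stationary for the functional in (6) exactly when $g=F^{1/2}z(0)$ and $f=Hz$. Stationary points therefore correspond bijectively to solutions of
$$z'=-Az+Sp,\qquad p'=A^\top p+Dz,\qquad p(0)=Fz(0),\qquad z(T)=z_0.$$
By Radon's lemma (Abou-Kandil et al., 2003), $T(\varepsilon)$ is the first $T$ for which this problem has a non-zero solution with $z_0=0$. For smaller $T$ we have $p=Pz$.

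The operator of $Q$ is the identity plus a compact operator. After rescaling $[0,T]$ unitarily to $[0,1]$, it is norm-continuous in $T$ and tends to the identity as $T\to0$. Hence it is positive definite until a kernel first appears, and semi-definite at that instant. At a stationary point, both $Q$ and the functional in (6) equal $z_0^*p(T)$. This proves (6). ∎

We call a trajectory with $T=T(\varepsilon)$, $\mathcal E=1$ and $Q=0$ a *null trajectory*. Note also that $T(\varepsilon)<T$ whenever $Q$ takes a negative value on $[0,T]$.

## 4. Asymptotic Analysis of the Dual System

### 4.1 Transformation of the System (4)

We use the canonical form of Morse (1973). There are matrices $\Phi,\Psi$ and a decomposition $\mathbb C^N=X_1\oplus X_2\oplus X_3\oplus X_4$ with the following property. In suitable input and output bases, the system
$$\hat p'=(A^\top+H^\top\Phi+\Psi B^\top)\hat p+H^\top\hat f,\qquad\hat\eta=B^\top\hat p\tag{7}$$
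is the direct sum of four independent systems:

- on $X_1$, a system without input or output, whose eigenvalues are the zeros;
- on $X_2$, a controllable system without output;
- on $X_3$, an observable system without input;
- on $X_4$, chains of integrators $\hat\eta_l^{(d_l)}=\hat f_l$, with the coordinates $\hat\eta_l^{(j)}$, $0\le j<d_l$.

With $\hat f=f-\Phi p$, the system (4) differs from (7) only by the term $-\Psi\eta$. So if $p$ and $\hat p$ have the same initial state and the same $\hat f$ on $[0,1]$, then on that interval
$$\sup|p-\hat p|\le c\min(\|\eta\|,\|\hat\eta\|).\tag{8}$$
Call a trajectory *silent* if $\eta\equiv0$. The two systems have the same silent trajectories, namely those of (7) that lie in $X_1\oplus X_2$.

Split $X_1=X_+\oplus X_0\oplus X_-$ according to the sign of the real parts of the zeros. Let $Z$ be the restriction of the matrix of (7) to $X_+$. Let $L$ be the projection onto $X_+$ along the other summands. Along (4),
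$$(Lp)'=ZLp-L\Psi\eta.\tag{9}$$

The growth laws will need one of the following two assumptions.

**A2.** $\mathrm{Im}\,F\subset X_2\oplus X_4$.

**A3.** There are no imaginary zeros.

**Remark 1.** The space $X_2\oplus X_4$ is the limit of the recursion
$$\mathcal S_0=0,\qquad\mathcal S_{j+1}=\mathrm{Im}\,H^\top+A^\top(\mathcal S_j\cap\ker B^\top).\tag{10}$$
Its orthogonal complement consists of the states from which the minimizer can keep $Dz(t)\equiv0$ when $v=0$ (Trentelman et al., 2001). Thus A2 says that such motions have no terminal cost. It holds if $\ker D_1\subset\ker F_1$, in particular if $F_1=0$ or $D_1>0$.

### 4.2 Reduced Problem

As $\varepsilon\to0$, a bound on $\mathcal E$ forces $\eta\to0$. The reduced problem is therefore posed on silent trajectories.

Let $\mathcal N$ be the space of silent trajectories on $(-\infty,0]$ with $p,f\in L^2$. On this space put
$$Q_0(p)=\|f\|^2-\gamma^{-2}\|Ep\|^2.$$
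We introduce two kinds of thresholds, both finite by (5):

- $\gamma_0$ is the least non-negative number such that $\|Ep\|^2\le\gamma_0^2(|g|^2+\|f\|^2)$ for all silent admissible trajectories on all finite intervals.
- For $W\subset X_+$, $\Gamma(W)$ is the least number $\ge\gamma_0$ such that $\|Ep\|\le\Gamma(W)\|f\|$ for all $p\in\mathcal N$ with $Lp(0)\in W$.

Every $p\in\mathcal N$ has the form
$$p(s)=e^{Zs}Lp(0)+p_2(s),\qquad p_2(s)\in X_2.\tag{11}$$
Define a silent trajectory $p_{2,T}$ on $[0,T]$ as follows. On $[0,1]$, steer from $0$ to $p_2(1-T)$ inside $X_2$ with least effort. On $[1,T]$, follow $p_2(s-T)$. The cost of the first piece tends to zero as $T\to\infty$. In particular, $\Gamma(\{0\})=\gamma_0$.

We also need the oscillating solutions of (4). For $\omega\in\mathbb R$, let
$$\mathcal B(\omega)=\{w=(p,f):(\mathrm i\omega I-A^\top)p=H^\top f\},\qquad q(w)=|f|^2-\gamma^{-2}|Ep|^2.$$
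By controllability, $\mathcal B(\omega)$ has constant dimension and is analytic in $\omega$. Rellich's theorem states that a Hermitian matrix analytic in a real parameter has an analytic orthonormal eigenbasis (Kato, 1976, Chapter II, §6). Applied to the form $|B^\top p|^2$, it gives an analytic orthonormal basis $w_l(\omega)=(p_l(\omega),f_l(\omega))$ of $\mathcal B(\omega)$ whose vectors $B^\top p_l(\omega)$ are mutually orthogonal.

Let $k_l(\omega_0)\in\{0,1,\dots,\infty\}$ be the order of vanishing of $B^\top p_l$ at $\omega_0$. Finite positive orders occur exactly on the finite set $\Omega=\{\omega_0:\mathrm i\omega_0\text{ is a zero}\}$. We call them the *orders* of the zero $\mathrm i\omega_0$. Put
$$\mathcal B_k(\omega_0)=\mathrm{span}\{w_l(\omega_0):k_l(\omega_0)\ge k\}.$$
For finite $k$ and $w=\sum\alpha_lw_l(\omega_0)\in\mathcal B_k(\omega_0)$, put
$$r_k(w)=\sum_l|\alpha_l|^2\lim_{\omega\to\omega_0}\frac{|B^\top p_l(\omega)|^2}{|\omega-\omega_0|^{2k}}.$$
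The kernel of $r_k$ is $\mathcal B_{k+1}(\omega_0)$. By stabilizability, every non-zero $w\in\mathcal B_1(\omega_0)$ has $f\ne0$. Moreover,
$$|Ep|\le\gamma_0|f|\quad\text{on }\mathcal B_\infty(\omega),\qquad\omega\in\mathbb R.\tag{12}$$
Indeed, for $\omega\notin\Omega$ the silent trajectory $e^{\mathrm i\omega s}p$ lies in $X_2$. It can be reached silently from $0$ and then followed for an arbitrarily long time, which gives (12). The case $\omega\in\Omega$ follows by continuity.

Finally, let $\kappa_k$ be the least number $\ge\Gamma(X_+)$ such that $|Ep|\le\kappa_k|f|$ on $\mathcal B_k(\omega_0)$ for all $\omega_0\in\Omega$. Then $\infty>\kappa_1\ge\kappa_2\ge\cdots$. By (12), $\kappa_k=\Gamma(X_+)$ once $k$ exceeds all the orders.

**Remark 2.** In the notation of Glizer and Turetsky (2026), $D_2=\mathrm{diag}(\Lambda,0)$ and $A_2=[\bar A_2,\bar A_3]$. Write $D_1=H_1^\top H_1$. The silent trajectories are $p=\mathrm{col}(\pi,0)$, where
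$$\pi'=A_1^\top\pi+H_1^\top f_1,\qquad\bar A_3^\top\pi=0,\qquad f_2=-\Lambda^{-1/2}\bar A_2^\top\pi.$$
Under their assumption $\bar A_3=0$, the zeros are the modes of $A_1$ that are unobservable through $H_1$. The restriction of $Q$ to silent trajectories is then the form of their reduced Riccati equation. That equation is thus solvable for all durations if $\gamma>\gamma_0$, and not if $\gamma<\gamma_0$.

### 4.3 Boundary Layer at the Terminal Instant

We now measure the cost of exciting the unstable zeros near $s=0$. Give each canonical coordinate an *exponent*:

- $0$ on $X_1\oplus X_2$;
- $1$ on $X_3$;
- $1-(2j+1)/(2d_l)$ for the coordinate $\hat\eta_l^{(j)}$ of $X_4$.

These exponents come from the time scales $\varepsilon^{1/d_l}$ known in cheap control (Saberi and Sannuti, 1987).

For $0\le\theta<1$, let $\mathcal G_\theta$ consist of the vectors of $\mathrm{Im}\,F$ whose coordinates with exponent greater than $\theta$ vanish. Put $\mathcal G_1=\mathbb C^N$. The space $X_+$ has two increasing filtrations: the spaces $L\mathcal G_\theta$, and the spectral subspaces of $Z$ for $\{\mathrm{Re}\,\lambda\le\sigma\}$.

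Any two filtrations have a common adapted basis. Fix such a basis $\{\xi_i\}$, and let $\theta_i$ and $\sigma_i$ be the indices at which $\xi_i$ first appears in them. Each $\theta_i$ is rational. Put
$$\Big|\sum\alpha_i\xi_i\Big|_\varepsilon=\sum\varepsilon^{-\theta_i}|\alpha_i|.$$
Under A2 we have $LF=0$. Then all $\theta_i=1$, and $|\xi|_\varepsilon\asymp|\xi|/\varepsilon$.

**Lemma 4.1.** Let A1 and one of A2, A3 hold.

(a) Every admissible trajectory on $[0,T]$ with $T\ge1$ satisfies $|e^{-ZT}Lp(T)|_\varepsilon\le c\,\mathcal E^{1/2}$.

(b) Let $p\in\mathcal N$, $T_\nu\to\infty$ and $\varepsilon_\nu\in(0,1]$. Suppose that $\zeta_\nu\to Lp(0)$ in $X_+$ and $|e^{-ZT_\nu}\zeta_\nu|_{\varepsilon_\nu}\to0$. Then there are admissible trajectories $p_\nu$ on $[0,T_\nu]$ with $p_\nu(T_\nu)\to p(0)$ and $Q_\nu\to Q_0(p)$.

*Proof.* (a) Let $\mathcal E=1$. By (5) and (8), $\|\hat f\|\le c$ and $\|\hat\eta\|\le c\varepsilon$ on $[0,1]$. By observability, the $X_3$ component of $p(0)$ is $O(\varepsilon)$. For a chain, use the trace inequality on $[0,\Delta]$ with $\Delta=\varepsilon^{1/d_l}$:
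$$|\hat\eta_l^{(j)}(0)|\le c\,\Delta^{-j-1/2}\big(\|\hat\eta_l\|+\Delta^{d_l}\|\hat f_l\|\big).$$
Thus every coordinate of $p(0)$ with exponent $\theta$ is $O(\varepsilon^\theta)$.

On $\mathrm{Im}\,F$, the functional $\alpha_i\circ L$ vanishes whenever all coordinates with exponents $\ge\theta_i$ vanish. It is therefore a linear combination of those coordinates. Hence $|Lp(0)|_\varepsilon\le c$. Finally, by (9),
$$e^{-ZT}Lp(T)-Lp(0)=-\int_0^Te^{-Zs}L\Psi\eta\,ds=O(\varepsilon).$$

(b) We first construct, for each $i$, a fixed vector $g_i$ and a trajectory $\tilde p_i$ on $[0,\infty)$ such that
$$\tilde p_i(0)=F^{1/2}g_i-\xi_i,\qquad\|\tilde f_i\|+\varepsilon^{-1}\|\tilde\eta_i\|\le c\,\varepsilon^{-\theta_i}.\tag{13}$$
If $\theta_i=1$, take $g_i=0$ and steer $-\xi_i$ to zero in unit time.

If $\theta_i<1$, then A2 fails, so A3 holds and $X_0=0$. Choose $F^{1/2}g_i\in\mathcal G_{\theta_i}$ with $LF^{1/2}g_i=\xi_i$. The initial state in (13) then has no component in $X_+$ or $X_3$. In the system (7), steer its $X_2$ component to zero on $[0,1]$. In each chain take
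$$\hat\eta_l(s)=\psi(s\varepsilon^{-1/d_l})\sum_{j<d_l}\hat\eta_l^{(j)}(0)\frac{s^j}{j!},$$
where $\psi$ is smooth, equals $1$ near $0$, and vanishes on $[1/2,\infty)$.

Only coordinates with exponents $\le\theta_i$ are present. Hence $\|\hat f\|+\varepsilon^{-1}\|\hat\eta\|\le c\varepsilon^{-\theta_i}$, and $\hat p(1)\in X_-$. By (8), the trajectory of (4) with the same $\hat f$ deviates from $\hat p$ by $O(\varepsilon^{1-\theta_i})$. Remove this deviation on $[1,2]$ by controllability, and let the $X_-$ part decay silently. This gives (13).

Now write $e^{-ZT_\nu}\zeta_\nu=\sum\alpha_{i\nu}\xi_i$. With $p_2$ from (11), set
$$p_\nu(s)=e^{Z(s-T_\nu)}\zeta_\nu+p_{2,T_\nu}(s)+\sum_i\alpha_{i\nu}\tilde p_i(s),\qquad g_\nu=\sum_i\alpha_{i\nu}g_i.$$
This trajectory is admissible, and $g_\nu\to0$. The sum of the first two terms is silent. After a shift by $T_\nu$, it converges to $p$ in $L^2$ and at the right end, and its input converges to $f$. By (13) and (5), the last term tends to zero uniformly and in $L^2$. Its input, and its output divided by $\varepsilon_\nu$, tend to zero in $L^2$. The assertion follows. ∎

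### 4.4 Justification of the Reduced Problem

Call a pair $(k,\mu)$, with an integer $k\ge1$ and $\mu\ge0$, *sufficient* if $q+\mu^2r_k$ is positive definite on $\mathcal B_k(\omega_0)$ for every $\omega_0\in\Omega$. We allow $\mu=0$ only together with $k=1$.

**Lemma 4.2.** Let A1 hold, let $\gamma>\gamma_0$, and let $(k,\mu)$ be sufficient. Then there are $\delta\in(0,1)$ and $M>0$ such that, for all $\omega\notin\Omega$ and $(p,f)\in\mathcal B(\omega)$,
$$\gamma^{-2}|Ep|^2\le(1-\delta)\Big[|f|^2+\Big(M^2+\sum_{\omega_0\in\Omega}\frac{\mu^2}{|\omega-\omega_0|^{2k}}\Big)|B^\top p|^2\Big].\tag{14}$$

*Proof.* Suppose that unit vectors $w^\nu=(p^\nu,f^\nu)\in\mathcal B(\omega_\nu)$ violate (14) with $\delta=1/\nu$ and $M=\nu$. Then $B^\top p^\nu\to0$. The sequence $\omega_\nu$ is bounded, since otherwise $p^\nu\to0$ and $|f^\nu|\to1$ along a subsequence.

We may thus assume that $\omega_\nu\to\omega_0$ and $w^\nu\to w\in\mathcal B_1(\omega_0)$, with $|w|=1$ and $q(w)\le0$. If $\omega_0\notin\Omega$, then $\mathcal B_1(\omega_0)=\mathcal B_\infty(\omega_0)$, and this contradicts (12). If $\omega_0\in\Omega$ and $\mu=0$, it contradicts sufficiency.

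Let $\omega_0\in\Omega$ and $\mu>0$, and write $w^\nu=\sum\alpha_{l\nu}w_l(\omega_\nu)$. By orthogonality, the sum
$$\sum_l|\alpha_{l\nu}|^2|B^\top p_l(\omega_\nu)|^2|\omega_\nu-\omega_0|^{-2k}$$
is bounded. Hence $\alpha_{l\nu}\to0$ when $k_l(\omega_0)<k$, so $w\in\mathcal B_k(\omega_0)$. Passing to the limit in the violated inequality gives $q(w)+\mu^2r_k(w)\le0$, again a contradiction. ∎

Let $\beta_k$ be the norm of $V^k$ on $L^2(0,1)$, where $V\varphi(s)=\int_0^s\varphi$. For example, $\beta_1=2/\pi$. The next proof separates the two ends of a long interval from its middle, as in the concentration-compactness method (Lions, 1984).

**Lemma 4.3.** Let A1 hold, let $\gamma>\gamma_0$, and let $(k,\mu)$ be sufficient. If $\mu>0$, assume A2. Let
$$\varepsilon_\nu\to0,\qquad T_\nu\to\infty,\qquad\limsup\mu\beta_k\varepsilon_\nu T_\nu^k<1.\tag{15}$$
Let $p_\nu$ be admissible on $[0,T_\nu]$, with $\mathcal E_\nu\to\mathcal E_\infty<\infty$. Then, along a subsequence, there is $p^+\in\mathcal N$ such that $p_\nu(T_\nu)\to p^+(0)$, $\|f^+\|^2\le\mathcal E_\infty$, and, for some $\delta>0$,
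$$\liminf Q_\nu\ge Q_0(p^+)+\delta\big(\mathcal E_\infty-\|f^+\|^2\big).\tag{16}$$

*Proof. Step 1: filters.* Put $V_\omega\eta(s)=\int_0^se^{\mathrm i\omega(s-s')}\eta(s')ds'$. On $L^2(0,T)$, the operator $V_\omega^k$ has the norm $\beta_kT^k$.

For $\omega\ne\omega'$, the norm of $V_\omega^k(V_{\omega'}^k)^*$ is $T^{2k}$ times the norm of $V^ke^{\mathrm i(\omega'-\omega)Ts}(V^k)^*$ on $L^2(0,1)$. The latter tends to zero, because $V$ is compact and the multiplier tends weakly to zero. Hence the column of operators $(V_{\omega_0}^k)_{\omega_0\in\Omega}$ has norm at most $(\beta_k+o(1))T^k$. By (15), for large $\nu$,
$$M^2\|\eta_\nu\|^2+\mu^2\sum_{\omega_0\in\Omega}\|V_{\omega_0}^k\eta_\nu\|^2\le\varepsilon_\nu^{-2}\|\eta_\nu\|^2.\tag{17}$$

*Step 2: the extended system.* If $\mu=0$, put $\chi=p$. If $\mu>0$, let $\chi$ consist of $p$ and all $V_{\omega_0}^j\eta$ with $\omega_0\in\Omega$ and $1\le j\le k$. In both cases $\chi$ is the state of a fixed time-invariant system with the input $f$.

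This state stays in the reachable subspace of that system. For $\mu=0$, this is controllability. For $\mu>0$, induction in (10) shows that $\mathcal S_j\times\{0\}$ lies in the reachable subspace for every $j$. So does $\chi(0)$, by A2.

By (5) and (15), the $H^1(0,T_\nu)$ norms of $\chi_\nu$ are bounded.

*Step 3: the two ends.* Along a subsequence, $g_\nu\to g$, $\chi_\nu\to\chi^-$ on $[0,\infty)$, and $\chi_\nu(T_\nu+\cdot)\to\chi^+$ on $(-\infty,0]$. The states converge locally uniformly, and the inputs converge locally weakly.

The limits $\chi^\pm$ belong to $H^1$ and hence vanish at infinity. Their components $p^\pm$ are silent, because $\|\eta_\nu\|\to0$. Put $\mathcal E^-=|g|^2+\|f^-\|^2$ and $\mathcal E^+=\|f^+\|^2$. Then
$$p^+\in\mathcal N,\qquad\mathcal E^-+\mathcal E^+\le\mathcal E_\infty,\qquad\|Ep^-\|^2\le\gamma_0^2\mathcal E^-.$$

*Step 4: the middle.* Fix $R$ and put $I=[R,T_\nu-R]$. Extend $\chi_\nu|_I$ to a compactly supported trajectory on $\mathbb R$, by steering from zero and to zero in unit time. This is possible by Step 2.

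Apply (14) to the Fourier transform of this trajectory and integrate over $\omega$. Plancherel's theorem and (17) give
$$\gamma^{-2}\|Ep_\nu\|_I^2\le(1-\delta)\big(\|f_\nu\|_I^2+\varepsilon_\nu^{-2}\|\eta_\nu\|^2\big)+c\big(|\chi_\nu(R)|^2+|\chi_\nu(T_\nu-R)|^2\big),$$
where $c$ is independent of $R$ and $\nu$. Add the two end intervals, let $\nu\to\infty$, and then let $R\to\infty$. By weak lower semicontinuity on the end intervals,
$$\limsup\gamma^{-2}\|Ep_\nu\|^2\le\gamma^{-2}\|Ep^+\|^2+\frac{\gamma_0^2}{\gamma^2}\mathcal E^-+(1-\delta)(\mathcal E_\infty-\mathcal E^--\mathcal E^+).$$
Decrease $\delta$ so that $\gamma_0^2/\gamma^2\le1-\delta$. Then (16) follows. ∎

Two consequences will be used repeatedly. First, (16) gives the implication
$$\mathcal E_\infty>0,\quad Lp^+(0)\in W,\quad\gamma>\Gamma(W)\qquad\Longrightarrow\qquad\liminf Q_\nu>0.\tag{18}$$

Second, let $\gamma>\gamma_0$ and let A2 or A3 hold. Then the lemma applies whenever $\varepsilon_\nu\to0$, $T_\nu\to\infty$ and $T_\nu=O(\ln(1/\varepsilon_\nu))$. Under A3, use the pair $(1,0)$. Under A2, use $(k,1)$ with $k$ above all the orders; this pair is sufficient by (12).

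## 5. Lifespan and Value of the Game

We begin with the two extreme ranges of $\gamma$. They correspond to the fixed-duration and infinite-duration theories cited in Section 1.

**Theorem 5.1.** Let A1 hold. If $\gamma<\gamma_0$, then $T(\varepsilon)$ is bounded. If $\gamma>\gamma_0$, then $T(\varepsilon)\to\infty$ as $\varepsilon\to0$. If $\gamma>\kappa_1$, then $T(\varepsilon)=\infty$ for all small $\varepsilon$.

*Proof.* If $\gamma<\gamma_0$, one silent admissible trajectory has $Q<0$ for all $\varepsilon$.

Let $\gamma>\gamma_0$, and suppose that $\varepsilon_\nu\to0$ and $T(\varepsilon_\nu)\to T_1<\infty$. Extend the inputs of the null trajectories by zero. Along a subsequence, $(g_\nu,f_\nu)$ converges weakly and $p_\nu$ converges uniformly on bounded intervals. The limit is silent and admissible on $[0,T_1]$, with $|g|^2+\|f\|^2\le1$ and $\|Ep\|=\gamma$. This contradicts $\gamma>\gamma_0$.

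Let $\gamma>\kappa_1$. Then $(1,0)$ is sufficient and $\gamma>\Gamma(X_+)$. By (18), there is no sequence of null trajectories with $\varepsilon_\nu\to0$. ∎

We turn to the range $\gamma_0<\gamma<\kappa_1$. Choose a Jordan basis of $Z$. In a block of size $d$, let $Ze_i=\lambda e_i+e_{i-1}$, with $e_0=0$. Assign to $e_i$ the *rate*
$$\rho_{e_i}(T)=T^{2i-1-d}e^{-T\,\mathrm{Re}\,\lambda}.$$
List the distinct rates as $\rho_1,\dots,\rho_h$, ordered so that $\rho_a/\rho_{a+1}\to0$ as $T\to\infty$. Put $\rho_0=0$ and $\rho_{h+1}=1$.

Let $W_a$ be the span of the basis vectors with the rates $\rho_1,\dots,\rho_a$, and put $\gamma_a=\Gamma(W_a)$. For a single eigenvalue, the spaces $W_a$ form the weight filtration of a nilpotent operator (see Schmid, 1973). The thresholds now form a finite chain
$$\gamma_0\le\gamma_1\le\dots\le\gamma_h=\Gamma(X_+)\le\dots\le\kappa_2\le\kappa_1.$$

**Theorem 5.2.** Let A1 and A2 hold, and let $\gamma_{a-1}<\gamma<\gamma_a$ for some $1\le a\le h$. Write $\rho_a(T)=T^je^{-\sigma T}$. Then
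$$T(\varepsilon)=\frac1\sigma\Big(\ln\frac1\varepsilon+j\ln\ln\frac1\varepsilon\Big)+O(1),\qquad\varepsilon\to0.$$

*Proof.* Start from the identity
$$\begin{bmatrix}1&-T\\0&1\end{bmatrix}=\begin{bmatrix}1&0\\-1/T&1\end{bmatrix}\begin{bmatrix}0&-T\\1/T&0\end{bmatrix}\begin{bmatrix}1&0\\-1/T&1\end{bmatrix},$$
and take its $(d-1)$-th symmetric power. In the suitably scaled monomial basis, the left side becomes $e^{-(Z-\lambda I)T}$ on a Jordan block of size $d$. The outer factors on the right tend to the identity. The middle factor sends $e_i$ to a fixed non-zero multiple of $T^{2i-1-d}e_{d+1-i}$.

Consequently there are matrices $U_T\to I$ such that, for large $T$,
$$|e^{-ZT}\zeta|\asymp\sum_e\rho_e(T)\,|(U_T\zeta)_e|,$$
where the sum runs over the Jordan basis. With Lemma 4.1, this gives two facts for $0\le b\le h$ and $T_\nu\to\infty$.

**(I)** If $\varepsilon_\nu/\rho_{b+1}(T_\nu)\to0$, the limit in Lemma 4.3 satisfies $Lp^+(0)\in W_b$.

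**(II)** If $\rho_b(T_\nu)/\varepsilon_\nu\to0$, Lemma 4.1(b) applies to every $p\in\mathcal N$ with $Lp(0)\in W_b$. One takes $\zeta_\nu=U_{T_\nu}^{-1}Lp(0)$.

Since $\gamma_0<\gamma<\gamma_a$, some $p\in\mathcal N$ has $Lp(0)\in W_a$ and $Q_0(p)<0$. Fact (II) with constant $\varepsilon_\nu$ shows that $T(\varepsilon)$ is finite. By Theorem 5.1, $T(\varepsilon)\to\infty$.

Let $\varepsilon_\nu\to0$ and $T_\nu=T(\varepsilon_\nu)$. If $\rho_a(T_\nu)/\varepsilon_\nu\to0$, then (II) gives $Q_\nu<0$ for large $\nu$, contrary to Proposition 3.1. If $\varepsilon_\nu/\rho_a(T_\nu)\to0$, then $T_\nu=O(\ln(1/\varepsilon_\nu))$. By (I), the null trajectories then contradict (18) with $W=W_{a-1}$.

Hence $\varepsilon\asymp\rho_a(T(\varepsilon))$. Taking logarithms completes the proof. ∎

Next let $\kappa_{k+1}<\gamma<\kappa_k$. Then $q$ is positive definite on every $\mathcal B_{k+1}(\omega_0)=\ker r_k$, and it takes a negative value on some $\mathcal B_k(\omega_0)$. So the following maximum is attained and defines a number $\mu_k>0$:
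$$\mu_k^2=\max\Big\{-\frac{q(w)}{r_k(w)}:\ \omega_0\in\Omega,\ w\in\mathcal B_k(\omega_0),\ r_k(w)>0\Big\}.\tag{19}$$

**Theorem 5.3.** Let A1 and A2 hold, and let $\kappa_{k+1}<\gamma<\kappa_k$. Then
$$T(\varepsilon)\sim(\mu_k\beta_k\varepsilon)^{-1/k},\qquad\varepsilon\to0.$$

*Proof.* Every pair $(k,\mu)$ with $\mu>\mu_k$ is sufficient, and $\gamma>\Gamma(X_+)$. By (18), no sequence of null trajectories satisfies (15). Hence $\liminf\mu_k\beta_k\varepsilon T(\varepsilon)^k\ge1$.

For the upper bound we use a slowly modulated oscillation, as in the theory of extreme Toeplitz eigenvalues (Parter, 1961). Let $w=\sum\alpha_lw_l(\omega_0)$ attain the maximum in (19), and expand
$$\sum_l\alpha_lw_l(\omega)=\sum_{j\ge0}\big(\mathrm i(\omega-\omega_0)\big)^j(a_j,b_j).$$
Then $B^\top a_j=0$ for $j<k$, and $|B^\top a_k|^2=r_k(w)$. Also, with $a_{-1}=0$,
$$a_{j-1}=(A^\top-\mathrm i\omega_0I)a_j+H^\top b_j.\tag{20}$$
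Read in decreasing $j$, (20) is a controllable discrete system. We can therefore change the coefficients with $k<j\le k+N$ so that $a_{k+N}=0$, while (20) still holds for $j\le k+N$.

Take $\varphi\in C^\infty[0,1]$ vanishing near $0$, with $\|\varphi\|=1$. By (20),
$$(p,f)(s)=e^{\mathrm i\omega_0s}\sum_{j=0}^{k+N}T^{-j}\varphi^{(j)}(s/T)\,(a_j,b_j)$$
is an admissible trajectory with $g=0$. It satisfies
$$\frac QT=q(w)+O(T^{-1})+\varepsilon^{-2}T^{-2k}\big(r_k(w)\|\varphi^{(k)}\|^2+O(T^{-1})\big),$$
where the remainders do not depend on $\varepsilon$.

Since $q(w)=-\mu_k^2r_k(w)<0$, the lifespan is finite. Since $Q\ge0$ at $T=T(\varepsilon)$ and $T(\varepsilon)\to\infty$, we obtain
$$\limsup\mu_k\varepsilon T(\varepsilon)^k\le\|\varphi^{(k)}\|.$$
The infimum of the right side over $\varphi$ is $1/\beta_k$. ∎

Now let the terminal weight $F_1\ge0$ be arbitrary. For $\tau\ge0$, put $Y_\tau=\mathrm{span}\{\xi_i:\theta_i\le\tau\sigma_i\}$. Let $\mathcal C_\tau$ be the set of all limits of sequences $\zeta_\nu\in e^{ZT_\nu}Y_\tau$ with $T_\nu\to\infty$.

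The function $\tau\mapsto\Gamma(\mathcal C_\tau)$ is a non-decreasing, right-continuous step function. It can jump only at the points $\theta_i/\sigma_i$. Its last value is $\Gamma(X_+)$, which equals $\kappa_1$ under A3.

**Theorem 5.4.** Let A1 and A3 hold. Let $\gamma\in(\gamma_0,\kappa_1)$ differ from the finitely many values $\Gamma(\mathcal C_\tau)$, and put $\tau_*=\min\{\tau:\Gamma(\mathcal C_\tau)>\gamma\}$. Then $\tau_*=\theta_i/\sigma_i>0$ for some $i$, and
$$T(\varepsilon)\sim\tau_*\ln(1/\varepsilon),\qquad\varepsilon\to0.$$

*Proof.* The basis $\{\xi_i\}$ is adapted to the spectral filtration. Hence, for $T\ge1$,
$$|e^{ZT}\xi_i|\le cT^Ne^{\sigma_iT},\qquad|\alpha_i(e^{-ZT}\zeta)|\le cT^Ne^{-\sigma_iT}|\zeta|.\tag{21}$$
Choose $p\in\mathcal N$ with $Q_0(p)<0$ and $\zeta=Lp(0)\in\mathcal C_{\tau_*}$.

*Positivity of $\tau_*$.* Suppose that $\tau_*=0$, and take $\zeta_\nu\in e^{ZT_\nu}Y_0$ tending to $\zeta$. Then $|e^{-ZT_\nu}\zeta_\nu|_\varepsilon$ is independent of $\varepsilon$ and tends to zero. By Theorem 5.1, we can choose $\varepsilon_\nu$ with $T(\varepsilon_\nu)>T_\nu$. Lemma 4.1(b) gives $Q_\nu<0$ for large $\nu$, a contradiction. So $\tau_*$ is a positive jump point.

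*Lower bound.* Suppose that $\varepsilon_\nu\to0$ and $T_\nu=T(\varepsilon_\nu)\le\tau\ln(1/\varepsilon_\nu)$, where $\tau<\tau_*$. By Lemma 4.1(a), the null trajectories satisfy
$$Lp_\nu(T_\nu)=\sum_i\alpha_{i\nu}e^{ZT_\nu}\xi_i,\qquad|\alpha_{i\nu}|\le c\,\varepsilon_\nu^{\theta_i}.$$
By (21), the terms with $\theta_i>\tau\sigma_i$ tend to zero. Thus $Lp^+(0)\in\mathcal C_\tau$. Since $\Gamma(\mathcal C_\tau)<\gamma$, this contradicts (18).

*Upper bound.* Write $Z=Z_1+\mathrm iZ_2$, where $Z_2$ acts as $\mathrm{Im}\,\lambda$ on each generalized eigenspace. The two matrices commute, and $Z_1$ has real spectrum. The Plücker vector of $e^{Z_1T}Y_{\tau_*}$ is a finite sum of fixed vectors multiplied by $T^je^{\sigma T}$, with real $\sigma$. Taking the dominant term shows that this subspace converges to a subspace $\bar Y$.

The closure of $\{e^{\mathrm iZ_2T}\}$ is a compact group. Hence $\zeta=U\bar\zeta$ for some $U$ in this group and some $\bar\zeta\in\bar Y$. By almost periodicity, $e^{\mathrm iZ_2T}$ visits each neighbourhood of $U$ with bounded gaps in $T$.

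Given $\tau>\tau_*$ and $\varepsilon_\nu\to0$, we can therefore choose $T_\nu\sim\tau\ln(1/\varepsilon_\nu)$ and $\zeta_\nu\in e^{ZT_\nu}Y_{\tau_*}$ with $\zeta_\nu\to\zeta$. By (21),
$$|e^{-ZT_\nu}\zeta_\nu|_{\varepsilon_\nu}\le c\sum_{\theta_i\le\tau_*\sigma_i}\varepsilon_\nu^{-\theta_i}T_\nu^Ne^{-\sigma_iT_\nu}\to0.$$
Lemma 4.1(b) now gives $T(\varepsilon_\nu)<T_\nu$ for large $\nu$. ∎

Theorems 5.1–5.4 together yield the classification.

**Corollary 5.5.** Let A1 and one of A2, A3 hold. For all but finitely many $\gamma>0$, exactly one of the following holds as $\varepsilon\to0$:

1. $T(\varepsilon)$ is bounded;
2. $T(\varepsilon)\sim c\ln(1/\varepsilon)$ with $c>0$;
3. $T(\varepsilon)\sim c\,\varepsilon^{-1/k}$ with $c>0$ and an integer $k\ge1$;
4. $T(\varepsilon)=\infty$ for all small $\varepsilon$.

It remains to describe the value before the blow-up.

**Theorem 5.6.** Let A1 and A2 hold, let $0\le a\le h$, and let $\gamma>\gamma_a$. Let $\varepsilon_\nu\to0$ and $T_\nu\to\infty$, with
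$$T_\nu=O(\ln(1/\varepsilon_\nu)),\qquad\rho_a(T_\nu)/\varepsilon_\nu\to0,\qquad\varepsilon_\nu/\rho_{a+1}(T_\nu)\to0.$$
Then $T_\nu<T(\varepsilon_\nu)$ for large $\nu$, and $P(T_\nu,\varepsilon_\nu)\to P_a$, where
$$z_0^*P_az_0=\max\big\{2\,\mathrm{Re}\,z_0^*p(0)-Q_0(p):\ p\in\mathcal N,\ Lp(0)\in W_a\big\}.$$
For $a\ge1$, the step $P_a-P_{a-1}$ is positive semi-definite of rank $\dim W_a-\dim W_{a-1}$.

*Proof.* Suppose that $T(\varepsilon_\nu)\le T_\nu$ along a subsequence. Since $\rho_{a+1}$ is eventually non-increasing, fact (I) applies to the null trajectories. This contradicts (18).

By (II) and (6), $\liminf z_0^*P(T_\nu,\varepsilon_\nu)z_0\ge z_0^*P_az_0$. The maximizers in (6) satisfy $Q_\nu=z_0^*p_\nu(T_\nu)\le c\,\mathcal E_\nu^{1/2}$. If $\mathcal E_\nu$ were unbounded, normalizing these trajectories would contradict (I) and (18). So $\mathcal E_\nu$ is bounded, and (I) with (16) gives the opposite inequality for the upper limit.

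The form $Q_0$ makes $\mathcal N_a=\{p\in\mathcal N:Lp(0)\in W_a\}$ a Hilbert space, and $P_a=\sum p(0)p(0)^*$ over any orthonormal basis. The orthogonal complement of $\mathcal N_{a-1}$ in $\mathcal N_a$ has dimension $\dim W_a-\dim W_{a-1}$. The map $p\mapsto p(0)$ is injective on it, because $p(0)=0$ implies $p\in\mathcal N_{a-1}$. This proves the last assertion. ∎

**Remark 3.** Suppose that $X_2=0$ and that $Z$ has a basis of eigenvectors $p_i$, with eigenvalues $\lambda_i$. Put $f_i=\Phi p_i$. For $\gamma>\gamma_0$, the inequality $\gamma>\gamma_a$ then means that the Pick matrix
$$\Big[\frac{f_i^*f_j-\gamma^{-2}(Ep_i)^*Ep_j}{\bar\lambda_i+\lambda_j}\Big]_{p_i,p_j\in W_a}$$
is positive definite. Full matrices of this type are classical in $H_\infty$ theory (Zames and Francis, 1983). Theorem 5.2 gives a meaning to their leading blocks. Order the zeros by decreasing real part; the first block with a negative eigenvalue selects the real part that fixes the lifespan.

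## 6. Examples

### 6.1 A Pursuer with Tail Control

Consider the planar engagement
$$\dot x_1=x_2,\qquad\dot x_2=y_1+2x_3-y_2+v,\qquad\dot x_3=\sigma(y_2-x_3),\qquad\dot y_1=u_1,\qquad\dot y_2=u_2,$$
where $\sigma>0$. Here $x_1$ is the lateral separation and $y_1$ is a lateral thrust. The tail deflection $y_2$ produces acceleration through the transfer function $(\sigma-\lambda)/(\sigma+\lambda)$. The cost is
$$J=\sum_{i=1}^3\phi_ix_i^2(T)+\int_0^T\big[x_1^2+y_1^2+\varepsilon^2|u|^2-\gamma^2v^2\big]dt,\qquad\phi_i\ge0.$$
The Hautus test gives A1. The dual system is
$$\pi_1'=f_1,\quad\pi_2'=\pi_1,\quad\pi_3'=2\pi_2-\sigma\pi_3,\quad\eta_1'=\pi_2+f_2,\quad\eta_2'=\sigma\pi_3-\pi_2,$$
with $Ep=\pi_2$.

The coordinate $\zeta=\pi_3+2\eta_2$ satisfies $\zeta'=\sigma\zeta-2\sigma\eta_2$. The other canonical coordinates form two chains: $\eta_1$, and
$$\eta_2,\qquad\eta_2'=\sigma\pi_3-\pi_2,\qquad\eta_2''=2\sigma\pi_2-\sigma^2\pi_3-\pi_1.$$
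The last three have the exponents $5/6$, $1/2$ and $1/6$. The only zero is $\sigma$, so A3 holds.

The silent trajectories are the multiples of $\pi=e^{\sigma s}(\sigma^2,\sigma,1)$, $f=e^{\sigma s}(\sigma^3,-\sigma)$. Assume that at least one $\phi_i$ vanishes. Then $\gamma_0=0$ and $\kappa_1=(1+\sigma^4)^{-1/2}$. For $\gamma>\kappa_1$ and small $\varepsilon$, the game has a saddle point for every duration. For $0<\gamma<\kappa_1$, Theorem 5.4 gives Table 1.

**Table 1.** Lifespan for $0<\gamma<(1+\sigma^4)^{-1/2}$

| Terminal weights | Vector $\pi$ in $\mathrm{Im}\,F_1$ that attains $\theta$ | $\theta$ | $\lim T(\varepsilon)/\ln(1/\varepsilon)$ |
|---|---|---|---|
| $\phi_3=0$ | none, since $LF=0$ | $1$ | $1/\sigma$ |
| $\phi_3>0,\ \phi_2=0$ | $(0,0,1)$ | $1/2$ | $1/(2\sigma)$ |
| $\phi_2,\phi_3>0,\ \phi_1=0$ | $(0,\sigma,1)$ | $1/6$ | $1/(6\sigma)$ |

Thus fixed terminal weights, however small, can divide the asymptotic lifespan by two or by six.

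### 6.2 A Game with a Zero Reduced Value

For $\sigma\ge0$, consider
$$\dot x_i=\sigma x_i+x_{i+1}+c_iv\quad(i<n),\qquad\dot x_n=\sigma x_n+y_1+c_nv,$$
$$\dot y_1=x_1+y_2+u_1,\qquad\dot y_2=-y_2+u_2,\qquad J=\int_0^T\big[y_1^2+\varepsilon^2|u|^2-\gamma^2v^2\big]dt.$$
Here $\bar A_3=0$, and the reduced Riccati solution is identically zero. So the assumptions of Glizer and Turetsky (2026) hold for every $T$ and every $\gamma$. Our assumptions A1 and A2 hold as well, and $\gamma_0=0$. The dual system is
$$\pi_1'=\sigma\pi_1+\eta_1,\qquad\pi_i'=\sigma\pi_i+\pi_{i-1}\ \ (i>1),\qquad\eta_1'=\pi_n+f,\qquad\eta_2'=\eta_1-\eta_2.$$

*Logarithmic laws.* Let $\sigma>0$, $n\ge2$ and $c_{n-1}=1$, with the other $c_i$ zero. The silent trajectories with $Lp(0)\in W_a$ have $f=-e^{\sigma s}R(s)$ and $Ep=e^{\sigma s}R'(s)$, where $R$ is a polynomial of degree less than $a$.

Turán (1960) proved that differentiation, on polynomials of degree at most $d\ge1$ in $L^2((0,\infty),e^{-s}ds)$, has the norm $\big(2\sin\frac{\pi}{4d+2}\big)^{-1}$. Therefore
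$$\gamma_1=0,\qquad\gamma_a=\frac{\sigma}{\sin\frac{\pi}{4a-2}}\quad(2\le a\le n).$$
For $\gamma_{a-1}<\gamma<\gamma_a$, Theorem 5.2 gives
$$T(\varepsilon)=\frac1\sigma\Big(\ln\frac1\varepsilon+(2a-1-n)\ln\ln\frac1\varepsilon\Big)+O(1).$$
As $n$ and $a$ vary, every integer appears as the coefficient of the double logarithm. In each of these cases, any threshold $\varepsilon_0$ that guarantees solvability for the duration $T$ is exponentially small in $T$.

*Power laws.* Let $\sigma=0$, $n\ge1$ and $c_n=1$, with the other $c_i$ zero. With $\lambda=\mathrm i\omega$, the space $\mathcal B(\omega)$ is spanned by a vector with
$$Ep=1,\qquad f=\lambda^{n+1}-1,\qquad\eta=\big(\lambda^n,\ \lambda^n/(\lambda+1)\big).$$
Thus $0$ is a zero of order $n$, with $\kappa_n=1$, $\kappa_{n+1}=0$ and $\mu_n^2=(\gamma^{-2}-1)/2$. For $0<\gamma<1$, Theorem 5.3 gives
$$T(\varepsilon)\sim\Big(\frac{\sqrt2\,\gamma}{\beta_n\sqrt{1-\gamma^2}}\Big)^{1/n}\varepsilon^{-1/n}.$$

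## 7. Conclusions

The maximal duration of a cheap control game with constant coefficients was determined asymptotically, under A1 and one of A2, A3, for all but finitely many $\gamma$. Between the bounded and the infinite regimes, unstable zeros produce logarithmic lifespans and imaginary zeros produce power-law ones. Under A2, the logarithmic law was obtained up to a bounded error, the power law with its exact constant, and the plateaus of the value were identified. Under A3, a general terminal cost enters the logarithmic law through a rational factor.

Three cases remain open: the exceptional values of $\gamma$, the growth law when A2 and A3 both fail, and time-dependent coefficients.
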